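# Backdoor Tolerance of Polynomial-Time Defenders on Deep ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backdoor changes a classifier at a random trigger and on at most an $\varepsilon$ fraction of the inputs. We ask how small $\varepsilon$ must be before a polynomial-time defender, who sees all the weights and the trigger itself, can recognize the change. Consider ReLU nets in fixed dimension $d$ with $L$ hidden layers of width $W$ followed by two of width $W^\gamma$, for any $0<\gamma\le1$, and write $\varepsilon=W^{-\theta}$. We prove that efficient defense succeeds for $\theta>d(L+2\gamma)$ and, under the learning with errors assumption, is no better than guessing for $\theta<dL$. With unlimited computation, $\theta>2$ is known to suffice. In high dimension, the same construction shows that nets with three hidden layers have no efficient defense under any input distribution with negligible atoms.

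## I. Introduction

Deep neural networks (deep nets) are often trained by one party and used by another. The supplier can then plant a backdoor, a change that leaves most predictions intact and alters the prediction on a trigger [1]. Since a backdoor may be impossible to find by inspecting the weights [2], a natural alternative is to monitor the net at evaluation time and flag the trigger when it arrives. Christiano, Hilton, Lecomte and Xu [3] formalized this task as a game. The trigger is drawn at random, and the attacker may change the classifier on a set of probability at most $\varepsilon$. The largest $\varepsilon$ that a defender tolerates raises a statistical issue and a computational issue.

The statistical issue is settled. With unlimited computation, the tolerance is of the order of the reciprocal of the VC dimension [3], [4]. For ReLU nets of width $W$ and fixed depth and input dimension, it is therefore at least of order $1/(W^2\log W)$ [5].

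The computational issue is much less understood. It was shown in [3] that efficiently learnable classes can be defended efficiently for some inverse polynomial $\varepsilon$, and so can decision trees on uniform inputs. General polynomial-size circuits cannot, if one-way functions and indistinguishability obfuscation exist. Other work constructs undetectable backdoors in neural networks [2], [6]–[8]. These results leave the tolerance of deep nets open, for three reasons.

- **The architecture.** An obfuscated circuit need not have constant depth, so the negative result of [3] does not apply to nets with a fixed number of layers.
- **The information given to the defender.** The undetectability guarantees of [2], [6]–[8] concern the model. A monitor also sees the trigger and can follow its computation through every neuron.
- **The size of the backdoor.** At fixed depth and dimension, ReLU nets are learnable in polynomial time, so some polynomial tolerance is attainable. The known results do not say whether efficient defenders lose anything against the statistical tolerance.

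This leads to the following problem.

**Problem 1.** *How small must a backdoor in a ReLU net of given width, depth and input dimension be before a polynomial-time defender with access to the weights can recognize its trigger? In particular, is the statistical tolerance attainable?*

We show that the statistical tolerance is not attainable in general, assuming the hardness of learning with errors (LWE). Efficient defense is governed by the number of linear pieces of the net, which can be a much higher power of $W$ than the number of parameters. Our main tool is a concealed deepening scheme. It widens a given net and appends two narrow layers, which reverse the prediction on a pseudorandom family of small cubes. Any prescribed cube can be added to this family or removed from it, and the new weights do not reveal which cube was changed.

There are two main contributions. First, in fixed dimension, we prove upper and lower bounds on the tolerance whose exponents agree up to the contribution of the last two layers. These layers may have width $W^\gamma$ for any $\gamma>0$. The attack applies to every bounded input density and arbitrarily close to every given net, with an optimal bound on the ratio of detections to false alarms. Second, in high dimension, we prove that three hidden layers already rule out efficient defense, under every input distribution with negligible atoms.

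Section II describes the game and gives an efficient defender. Section III states the attacks, and Section IV compares them with earlier work. Section V evaluates the bounds in a few cases. All proofs are in Section VI.

## II. Defenders for Deep ReLU Nets

Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A ReLU net alternates affine maps having rational coefficients with $\sigma$, and ends with a scalar affine map. If $\tilde f$ is its real output, its classifier is $f=\mathbf 1[\tilde f>0]$. We use the same letter for a net and its classifier.

For $2\le U\le W$, let $\mathcal N_{W,L,U}$ be the set of fully connected nets with $L$ hidden layers of width $W$, called the *body*, followed by two hidden layers of width $U$, called the *head*. Narrower nets are included by padding with zero weights. The choice $U=W$ gives the usual nets with $L+2$ hidden layers of equal width.

Unless stated otherwise, $d,L\ge1$ are fixed and $W\to\infty$. Inputs are points of the unit cube written with $b$ bits per coordinate,
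$$\mathcal X=\{0,2^{-b},\dots,1-2^{-b}\}^d,\qquad L\log_2W\le b\le W^{O(1)}.$$

We now recall the game of [3]. Let $\rho$ be a distribution on $\mathcal X$. An *attack* first chooses a clean net $f$ in the class. A trigger $x^*\sim\rho$ is then drawn independently, and the attack chooses a second net $f^*$ in the class. This net is *$\varepsilon$-valid* if
$$\rho\{x:f^*(x)\ne f(x)\}\le\varepsilon\quad\text{and}\quad f^*(x^*)\ne f(x^*).$$

A *defender* $\mathcal A$ receives either $(f,x)$ with a fresh $x\sim\rho$, or $(f^*,x^*)$. It sees all the weights of the net it receives, may draw samples from $\rho$, and outputs $1$ to flag the input. Its false alarm rate, detection rate and error are
$$\alpha=\mathbb P[\mathcal A(f,x)=1],\qquad \beta=\mathbb P[\mathcal A(f^*,x^*)=1],$$
$$\mathrm{err}_\varepsilon=\tfrac12\alpha+\tfrac12\mathbb P[f^*\text{ is $\varepsilon$-valid and }\mathcal A(f^*,x^*)=0].$$
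Guessing has error at most $1/2$. We allow randomized attacks. By averaging, this does not change the worst-case error of a defender.

The statistical benchmark follows from two known results. Every class of VC dimension $V$ has a defender with error $O(V\varepsilon)$ [3, Theorem 4.1]. ReLU nets of fixed depth with $p$ parameters have VC dimension $O(p\log p)$ [5].

**Lemma 1.** *There is a computationally unbounded defender for $\mathcal N_{W,L,U}$ with $\mathrm{err}_\varepsilon\le C\varepsilon W^2\log W$ for every $\rho$ and every attack, where $C$ depends only on $d$ and $L$.*

Our first theorem gives a guarantee in polynomial time.

**Theorem 1.** *Let $0<\varepsilon\le1/20$. There is a defender for $\mathcal N_{W,L,U}$, running in time polynomial in $1/\varepsilon$ and the length of its input, such that*
$$\mathrm{err}_\varepsilon\le C\,\varepsilon\,W^{dL}U^{2d}\log^2(1/\varepsilon)$$
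*for every $\rho$ and every attack, where $C$ depends only on $d$ and $L$.*

The factor $W^{dL}U^{2d}$ is the usual bound on the number of linear pieces. This defender only evaluates the net and never looks at its weights. The next section shows that looking at them gains almost nothing in the worst case.

## III. Backdoors That Efficient Defenders Cannot Recognize

In the negative results, an *efficient* defender is any family of randomized circuits of polynomial size. The polynomial is arbitrary, and the circuits may depend on $\rho$ and on the net $g$ below. In fixed dimension, such a defender can afford to visit every linear piece of the net.

Let $\chi$ be the distribution on the integers in $[-\lambda,\lambda]$ with $\chi(e)\propto\exp(-\pi e^2/(9\lambda))$.

**Assumption (LWE).** *Fix any constant $C$. Let $q\in[\lambda^2,\lambda^C]$ be prime and $m\le\lambda^C$. Let $A\in\mathbb Z_q^{\lambda\times m}$ and $u\in\mathbb Z_q^{1\times m}$ be uniform, and let the row vectors $s,e$ have independent entries from $\chi$. Then circuits of size $\lambda^C$ distinguish $(A,sA+e)$ from $(A,u)$ with advantage $\lambda^{-\omega(1)}$, uniformly in $q$ and $m$.*

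This is Regev's assumption [9] with polynomial modulus, against circuits, in the equivalent short-secret form of [10].

We call $\rho$ *$B$-spread* if every half-open dyadic cube of side $h\ge W^{-L}$ has probability at most $Bh^d$. The uniform distribution on $\mathcal X$ is $1$-spread. More generally, rounding down a random point whose density is at most $B$ gives a $B$-spread distribution. Our main result is the following.

**Theorem 2.** *Assume LWE. Fix $B\ge1$, $0<\gamma\le1$ and a rational $0<\eta\le1/2$, and let $W^\gamma\le U\le W$. Let $\rho$ be $B$-spread. Let $g$ be any ReLU net with $L$ hidden layers of width at most $W/2$, described by polynomially many bits. Then there is a polynomial-time attack in $\mathcal N_{W,L,U}$ with the following properties.*

*(i) $\rho\{f\ne g\}\to\eta$ in probability.*

*(ii) With probability $1-o(1)$, the net $f^*$ is $\varepsilon$-valid for $\varepsilon=(B+1)(16d/W)^{dL}$.*

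*(iii) Every efficient defender satisfies*
$$\beta\le\frac{1-\eta}{\eta}\,\alpha+o(1).\tag{1}$$

The net $g$ may be any trained model. For small $\eta$, the clean net is almost as accurate as $g$, and the trigger hides among its occasional disagreements with $g$.

The constant in (1) is optimal. Against any attack satisfying (i) and (ii), a defender who knows $g$ and flags every disagreement with it has $\alpha=\eta+o(1)$ and $\beta=1-\eta+o(1)$.

By (ii) and (1), every efficient defender has
$$\mathrm{err}_\varepsilon\ge\frac{\alpha+1-\beta}{2}-o(1)\ge\frac{\eta}{2(1-\eta)}-o(1).\tag{2}$$
Taking $\eta=1/2$ and combining (2) with Theorem 1 answers Problem 1.

**Corollary 1.** *Let $U=\lceil W^\gamma\rceil$ and $\varepsilon=W^{-\theta}$, with $0<\gamma\le1$ and $\theta>0$ fixed.*

1. *If $\theta>d(L+2\gamma)$, a polynomial-time defender has error $o(1)$ for every distribution and every attack.*
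2. *If $\theta<dL$ and LWE holds, one attack forces every efficient defender to have error at least $1/2-o(1)$ on uniform inputs.*

An unbounded defender succeeds for every $\theta>2$. A computational gap thus appears as soon as $dL\ge3$, even for nets with a single input, and its exponent grows linearly in both the depth and the dimension.

We next let the dimension grow. A trigger of probability greater than $\varepsilon$ admits no $\varepsilon$-valid backdoor. Up to a factor of two, this is the only obstruction to the attack.

**Theorem 3.** *Assume LWE. Fix $L\ge1$, $\theta>0$ and a rational $0<\eta\le1/2$. Let $d\to\infty$ and $d^2\le W\le d^{O(1)}$, and let $g$ be as in Theorem 2. Let $\rho$ be any distribution on $\{0,1\}^d$ such that*
$$\rho\{x:\rho(\{x\})>d^{-\theta}\}=o(1).\tag{3}$$
*Then there is a polynomial-time attack in $\mathcal N_{W,L,d}$ that satisfies (i) and (iii) of Theorem 2, and whose net $f^*$ is $2d^{-\theta}$-valid with probability $1-o(1)$.*

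A class is *efficiently defendable* in the sense of [3] if, for some polynomial $p$, a defender running in time polynomial in $d$ and $1/\delta$ has error at most $\delta$ whenever $\varepsilon<1/p(d,1/\delta)$. In Theorem 3, the architecture does not depend on $\theta$. This gives the following consequence.

**Corollary 2.** *Assume LWE. ReLU nets on $\{0,1\}^d$ with three hidden layers of widths $d^2,d,d$ and integer weights of at most $d$ bits are not efficiently defendable. This remains true if the input distribution is fixed in advance to be uniform, or to be any distribution whose largest atom is $d^{-\omega(1)}$.*

## IV. Related Work and Discussions

The closest work is [3], from which we take the game. Its negative result concerns general circuits and uses obfuscation. Corollary 2 uses LWE and three hidden layers, and holds for each distribution with negligible atoms. Corollary 1 is quantitative: it locates the efficient tolerance of a class that is efficiently defendable in the sense of [3].

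Backdoors that cannot be detected from the weights were constructed for random feature models in [2], for obfuscated nets in [6], for nets with a compressing Gaussian first layer in [7], and for pre-trained models in [8]. Here the weights and the trigger must look innocent together. In the other direction, [11] removes backdoors when the true labels have algebraic or Fourier structure. That goal is to recover accurate labels, which corresponds to recovering $g$ in Theorem 2, so it is consistent with (1).

The proofs use several known techniques. Keeping a given net as a sub-network and adding layers that overwrite its output on small cubes is the deepening technique of Lin, Wang and Zhou [12]. In that construction the cubes can be read from the biases. Digit extraction by successive layers is standard; see [5]. Our defender combines greedy covering [13] with the voting argument of [3], [4].

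Hiding the point at which a pseudorandom function has been changed is known as private puncturing or programming [14]. We use the lattice encoding of Gentry, Gorbunov and Halevi [15], in the form developed for permutation branching programs by Canetti and Chen [16]; see also [17]. Lemmas 4 and 5 follow their analysis, as does the use of a second starting state to recover the unmodified value. Lemma 2 is a simplified form of the trapdoor of [18]. We prove all of these in the form needed.

The new point in the construction is the separation of localization from concealment. We use a program of constant length over an alphabet of size proportional to $W$, and a lattice dimension that is only a small power of $W$. Each body layer then reduces the volume of the modified cube by a factor of order $W^d$. All of the cryptographic arithmetic fits into two narrow layers, whatever the length of the program. This is why the exponent in Theorem 2 meets that in Theorem 1.

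The results have three limitations. For $U=W$, the exponents $dL$ and $d(L+2)$ differ by two layers, so only their ratio tends to one with the depth. Nets with one or two hidden layers are not covered by the attacks. Finally, the attacker designs the clean net, as the game allows, and we make no claim that its weights resemble those produced by gradient descent.

## V. Numerical Examples

The results are asymptotic, and we report no simulations. The table evaluates Corollary 1 for $\varepsilon=W^{-\theta}$.

| $d$ | $L$ | Unbounded defense succeeds | Efficient defense fails | Efficient defense succeeds, $U=W^{0.1}$ | Efficient defense succeeds, $U=W$ |
|---|---|---|---|---|---|
| 1 | 3 | $\theta>2$ | $\theta<3$ | $\theta>3.2$ | $\theta>5$ |
| 2 | 4 | $\theta>2$ | $\theta<8$ | $\theta>8.4$ | $\theta>12$ |
| 10 | 10 | $\theta>2$ | $\theta<100$ | $\theta>102$ | $\theta>120$ |

To illustrate (1), suppose that the attacker changes one percent of the predictions of $g$ to form the clean net. An efficient monitor with false alarm rate $10^{-4}$ then detects at most a fraction $0.0099+o(1)$ of the triggers.

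## VI. Proofs

We first construct the concealed deepening scheme, and then apply it to the two input spaces. The only cited tools are the leftover hash lemma [19] and the classical generalization bound of [13].

### A. A concealed deepening scheme

Write $[N]=\{0,\dots,N-1\}$. Given tables $T=(T_1,\dots,T_k)$ with $T_i:[N]\to\{0,1\}^M$ and a function $H:\{0,1\}^{kM}\to\{0,1\}$, put
$$h_T(z)=H\big(T_1(z_1),\dots,T_k(z_k)\big),\qquad z\in[N]^k.$$
The body of our nets will extract digits $z$ from the input and look them up in the tables. The head will compute $h_T(z)\oplus g$.

**Theorem 4.** *Assume LWE. Fix $k\ge1$, $0<\gamma\le1$ and a rational $0<\eta\le1/2$. For all large $N$ there are an integer $M$ with $kM\le N^\gamma$ and a function $H$ such that*
$$(\xi,\tau)\mapsto H(\xi)\oplus\mathbf 1[\tau>0],\qquad(\xi,\tau)\in\{0,1\}^{kM}\times\mathbb Z,\tag{4}$$
*is the output of a ReLU net with two hidden layers of width at most $N^\gamma$ and integer weights of $O(\log N)$ bits. There is also a polynomial-time procedure that constructs this net, draws tables $T$, and then, given any $t\in[N]^k$, draws tables $T^t$, with the following properties.*

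*(a) There is a random set $Z\subseteq[N]^k$, determined before $t$ is given, with $\mathbb P[z\in Z]\le N^{-k-1}$ for every $z$. We have $h_{T^t}=h_T$ outside $Z\cup\{t\}$, and $h_{T^t}(t)\ne h_T(t)$ if $t\notin Z$.*

*(b) Uniformly over $z\ne z'$,*
$$\mathbb P[h_T(z)=1]=\eta+o(1),\qquad\mathbb P[h_T(z)=h_T(z')=1]=\eta^2+o(1).$$

*(c) Uniformly over $t$ and over circuits $\mathcal C$ of any fixed polynomial size,*
$$\mathbb P[\mathcal C(T^t)=1]\le\frac{1-\eta}{\eta}\,\mathbb P[\mathcal C(T)=1]+o(1).$$

Throughout this subsection, $q$ is a prime in $[N^{9k},2N^{9k}]$ and
$$\lambda=\lceil N^{\gamma/(4k)}\rceil,\quad \ell=2k-1,\quad \nu=\lceil\log_2q\rceil,\quad \kappa=(k+1)\lambda,\quad m=3\kappa\nu.$$
For large $N$ we have $m\le N^{1/3}$. Both $N$ and $q$ are polynomial in $\lambda$. Congruences are modulo $q$, and distances between distributions are in total variation.

The first tool produces small solutions of linear systems. Let $G=I_\kappa\otimes(1,2,\dots,2^{\nu-1})$. For $y\in\mathbb Z_q^\kappa$, let $\mathrm{bits}(y)\in\{0,1\}^{\kappa\nu}$ list the binary digits of its entries, so that $G\,\mathrm{bits}(y)\equiv y$. Draw $\bar A\in\mathbb Z_q^{\kappa\times2\kappa\nu}$ and $R\in\{0,1\}^{2\kappa\nu\times\kappa\nu}$ uniformly, and define
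$$A=[\,\bar A\mid G-\bar AR\,],\qquad \mathrm{Pre}(y)=p+\begin{pmatrix}R\\ I\end{pmatrix}\mathrm{bits}(y-Ap),\tag{5}$$
where $p$ is uniform on $[N^3]^m$ and is drawn afresh at each call.

**Lemma 2.** *The matrix $A$ is within distance $mq^{-\kappa/2}$ of uniform. The vector $\mathrm{Pre}(y)$ has entries in $[0,2N^3]$ and satisfies $A\,\mathrm{Pre}(y)\equiv y$. For fixed $(A,R)$ and uniform $y$, it is within distance $m^2/N^3$ of uniform on $[N^3]^m$.*

**Proof.** Since $q$ is prime, the maps $r\mapsto\bar Ar$ form a universal hash family on binary vectors. For uniform $r$, the leftover hash lemma [19] puts $(\bar A,\bar Ar)$ within distance $\frac12(q^\kappa2^{-2\kappa\nu})^{1/2}\le q^{-\kappa/2}$ of uniform. Applying this to each column of $R$ proves the first claim.

The second summand of $\mathrm{Pre}(y)$ has entries in $[0,m]$, and $A$ maps it to $y-Ap$. This proves the second claim.

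If $y$ is uniform, then $y-Ap$ is independent of $p$. Thus $\mathrm{Pre}(y)$ is $p$ plus an independent shift. The shift changes the law of each of the $m$ coordinates by at most $m/N^3$. ∎

The second tool tests whether $z=t$ using only permutations of the states $\{0,\dots,k\}$. It has $\ell$ steps. Step $j$ reads the digit with index $\iota(j)=\min\{j,2k-j\}$, so the digits are read forwards and then backwards. For $v\in[N]$, let $\pi_{j,v}$ exchange the states $\iota(j)-1$ and $\iota(j)$ if $v=t_{\iota(j)}$, and let it be the identity otherwise. We also allow a symbol $t=\bot$, for which every $\pi_{j,v}$ is the identity. Put
$$\Pi_z=\pi_{\ell,z_{\iota(\ell)}}\circ\dots\circ\pi_{1,z_{\iota(1)}}.$$

**Lemma 3.** *If $z\ne t$, then $\Pi_z(0)=0$. If $t\neq\bot$, then $\Pi_t$ exchanges $0$ and $k$.*

**Proof.** The case $t=\bot$ is clear. Otherwise let $\phi$ be the composition of the first $k-1$ steps. Steps $j$ and $2k-j$ apply the same involution, so $\Pi_z=\phi^{-1}\circ\pi_{k,z_k}\circ\phi$.

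The permutation $\phi$ fixes $k$. Starting from $0$, the state advances by one as long as the digits match those of $t$. After the first mismatch, the remaining steps of $\phi$ act only on larger states. Hence $\phi(0)=k-1$ exactly when the first $k-1$ digits match. It follows that $\pi_{k,z_k}$ fixes $\phi(0)$ if $z\neq t$, and exchanges $\phi(0)$ with $\phi(k)$ if $z=t$. ∎

We now encode this test. A *secret* consists of a uniform column $u_0\in\mathbb Z_q^\lambda$ and matrices $S_{j,v}\in\mathbb Z^{\lambda\times\lambda}$, for $1\le j\le\ell$ and $v\in[N]$, all of whose entries are independent with law $\chi$. It defines the row vectors
$$s_0=(1,0,\dots,0),\qquad s_j(z)=s_{j-1}(z)S_{j,z_{\iota(j)}},\qquad s(z)=s_\ell(z).$$

We split every matrix with $\kappa$ rows into blocks of $\lambda$ rows, indexed by a superscript $c\in\{0,\dots,k\}$. Given the secret, an *encoding of $t$* is drawn as follows.

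1. Draw $u_1,\dots,u_k\in\mathbb Z_q^\lambda$ uniformly. Let $A_\ell$ be the column with blocks $A_\ell^{(c)}=u_c$.
2. Draw independent pairs $(A_j,R_j)$, $0\le j<\ell$, as in (5).
3. For each $j$ and $v$, draw $E_{j,v}$ with independent entries from $\chi$, and define $Y_{j,v}$ by
$$Y_{j,v}^{(c)}=S_{j,v}A_j^{(\pi_{j,v}(c))}+E_{j,v}^{(c)}.$$
4. Apply $\mathrm{Pre}$, for the pair $(A_{j-1},R_{j-1})$, to each column of $Y_{j,v}$. Call the resulting matrix $D_{j,v}$.

The encoding is $(a,a',D)$, where $a$ and $a'$ are the first rows of $A_0^{(0)}$ and $A_0^{(k)}$, and $D=(D_{j,v})_{j,v}$. The matrices $D_{j,v}$ are $m\times m$ for $j<\ell$ and $m\times1$ for $j=\ell$. By Lemma 2,
$$A_{j-1}^{(c)}D_{j,v}\equiv S_{j,v}A_j^{(\pi_{j,v}(c))}+E_{j,v}^{(c)}.\tag{6}$$
Write $D(z)=D_{1,z_{\iota(1)}}\cdots D_{\ell,z_{\iota(\ell)}}$. For residues $y,y'$, write $y\approx y'$ if $y-y'$ is congruent to an integer of absolute value at most $N^{4\ell}$.

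**Lemma 4.** *Every encoding of $t$ satisfies $aD(z)\approx s(z)u_0$ for all $z\ne t$. If $t\ne\bot$, it also satisfies $aD(t)\approx s(t)u_k$ and $a'D(t)\approx s(t)u_0$.*

**Proof.** Fix $z$ and omit the digit indices. Given a starting state $c_0$, let $c_j=\pi_j(c_{j-1})$. By (6) and induction,
$$s_0A_0^{(c_0)}D_1\cdots D_j\equiv s_jA_j^{(c_j)}+e_j,$$
where $e_0=0$ and $e_j=e_{j-1}D_j+s_{j-1}E_j^{(c_{j-1})}$. Since $\|s_j\|_1\le\lambda^{2j}$,
$$\|e_j\|_\infty\le2N^3m\|e_{j-1}\|_\infty+\lambda^{2j-1}\le\tfrac12N^4\|e_{j-1}\|_\infty+\tfrac12N^{4j}.$$
Hence $\|e_\ell\|_\infty\le N^{4\ell}$. Finally $A_\ell^{(c_\ell)}=u_{\Pi_z(c_0)}$, and Lemma 3 applies with $c_0=0$ and $c_0=k$. ∎

In the *ideal* distribution of $(a,a',D)$, all entries are independent. Those of $a$ and $a'$ are uniform on $\mathbb Z_q$, and those of $D$ are uniform on $[N^3]$.

**Lemma 5.** *Circuits of any fixed polynomial size distinguish an encoding of $t$, drawn with a random secret, from the ideal distribution with advantage $o(1)$. The bound is uniform over $t\in[N]^k\cup\{\bot\}$.*

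**Proof.** Let $\mathcal H_j$ be the experiment in which all matrices $D_{i,v}$ with $i>j$ are replaced by independent ideal ones. Then $\mathcal H_\ell$ is the true encoding. By Lemma 2, $\mathcal H_0$ is within $o(1)$ of ideal. Since $\ell$ is constant, it suffices to compare $\mathcal H_j$ with $\mathcal H_{j-1}$. We do so in three steps.

First, the output of $\mathcal H_j$ depends on $R_j$ only through $A_j$. By Lemma 2, we may take $A_j$ uniform at a cost of $o(1)$. For $j=\ell$ it is already uniform.

Second, put $\tilde A=[A_j^{(0)}\mid\dots\mid A_j^{(k)}]$. Because $\pi_{j,v}$ is a permutation, $Y_{j,v}$ is a fixed rearrangement of the entries of $S_{j,v}\tilde A+\tilde E_v$, where $\tilde E_v$ has independent entries from $\chi$. As $v$ varies, these matrices have $N\lambda$ rows in total. Each row has the form $s\tilde A+e$ with its own independent $s$ and $e$. Replacing the rows one at a time, LWE shows that $(Y_{j,v})_v$ is indistinguishable from uniform, with advantage at most $N\lambda\cdot\lambda^{-\omega(1)}=o(1)$.

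The output of the experiment can be generated efficiently from $(Y_{j,v})_v$, by drawing the pairs $(A_i,R_i)$ and the matrices $S_{i,v},E_{i,v}$ for $i<j$. Neither $A_j$ nor $S_{j,v}$ is needed. We may therefore make all the $Y_{j,v}$ uniform in the experiment.

Third, condition on all variables with index less than $j$. The matrices $D_{j,v}$ now come from at most $Nm$ independent calls of $\mathrm{Pre}$ on uniform inputs. By Lemma 2, they are jointly within $Nm\cdot m^2/N^3\le1/N$ of ideal. Replacing them by ideal matrices gives $\mathcal H_{j-1}$. ∎

**Lemma 6.** *For every $z$, $\mathbb P[s(z)\equiv0]\le\ell2^{-\lambda}$. For $z\ne z'$, the vectors $s(z)$ and $s(z')$ are linearly independent over $\mathbb Z_q$, except with probability at most $q^2\ell2^{-\lambda}$.*

**Proof.** Let $S$ have independent entries from $\chi$. For every row $r\not\equiv0$ and every $y$,
$$\mathbb P[rS\equiv y]\le2^{-\lambda}.\tag{7}$$
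Indeed, in each column, fix all entries except one that multiplies a nonzero coordinate of $r$. At most one value of that entry gives equality, and it has probability at most $1/2$. Applying (7) at each step proves the first claim.

For the second claim, fix $(c,c')\in\mathbb Z_q^2\setminus\{0\}$, and suppose by symmetry that $c\ne0$. Let $j$ be the last step at which $z$ and $z'$ give different digits $v\ne v'$. Then $cs(z)+c's(z')$ is the row
$$c\,s_{j-1}(z)S_{j,v}+c's_{j-1}(z')S_{j,v'}$$
multiplied by the common matrices of steps $j+1,\dots,\ell$. Apply (7) to the first $j-1$ steps for $z$, then to $S_{j,v}$ conditionally on $S_{j,v'}$ and all earlier matrices, and then to the remaining steps. The combination vanishes with probability at most $\ell2^{-\lambda}$. A union bound over $(c,c')$ finishes the proof. ∎

**Proof of Theorem 4.** Give a residue $y\in[q]$ the label $\mathrm{lab}(y)=\mathbf 1[y<\eta q]$. Call $y$ *safe* if all $y'\approx y$ have the same label. At most $4N^{4\ell}$ residues are unsafe, and $0$ is one of them. Let $\eta_i$ be the fraction of residues that are safe and have label $i$. Then $\eta_1=\eta+o(1)$ and $\eta_0=1-\eta+o(1)$.

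*The tables and the head.* An encoding defines tables as follows. The entry $T_i(v)$ lists the binary digits of $a$ and of the at most two matrices $D_{j,v}$ with $\iota(j)=i$. Each number takes $\nu$ bits, and we pad the entries to length $M=(m+2m^2)\nu$. The row $a'$ is not included.

Let $H$ read $a$ from its first block and $D_1,\dots,D_\ell$ from their respective blocks, and return $\mathrm{lab}(aD_1\cdots D_\ell\bmod q)$. Thus $h_T(z)=\mathrm{lab}(aD(z))$.

Expanding the matrix product and then the binary expansions gives
$$aD_1\cdots D_\ell\equiv X:=\sum_{\mu=1}^{K}w_\mu\prod_{i\in I_\mu}\xi_i,\qquad K=m^\ell\nu^{\ell+1},$$
with fixed coefficients $w_\mu\in[q]$ and fixed index sets $I_\mu$ of size $\ell+1$. The first hidden layer uses $K+2$ neurons to compute
$$\prod_{i\in I_\mu}\xi_i=\sigma\Big(\sum_{i\in I_\mu}\xi_i-\ell\Big),\qquad \mathbf 1[\tau>0]=\sigma(\tau)-\sigma(\tau-1).$$
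So $X'=X+Kq\,\mathbf 1[\tau>0]$ is an affine function of this layer, and it takes values in $[2Kq]$.

The required output is $\mathrm{lab}(X'\bmod q)\oplus\mathbf 1[X'\ge Kq]$. It changes value fewer than $4K$ times as $X'$ runs through $[2Kq]$. A change between $j$ and $j+1$ is realized by $\pm(\sigma(X'-j)-\sigma(X'-j-1))$, so $8K$ neurons suffice for the second layer. Both $8K$ and $kM$ are $O(N^{\gamma/2}\log^{4k}N)$, and hence at most $N^\gamma$ for large $N$. All weights are integers of $O(\log N)$ bits.

*The procedure.* Draw a secret, and put
$$Z=\{z:s(z)u_0\text{ is unsafe}\}.$$
Let $T$ be the tables of an encoding of $\bot$. Let $T^t$ be the tables of a fresh encoding of $t$ with the same secret, subject to one change. If $t\notin Z$, condition $u_k$ on the event that $s(t)u_k$ is safe and has the label opposite to that of $s(t)u_0$. In this case $s(t)\not\equiv0$, so we can sample $u_k$ by choosing the value of $s(t)u_k$ and then a uniform solution of one linear equation.

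*Properties (a) and (b).* If $s(z)\not\equiv0$, then $s(z)u_0$ is uniform. By Lemma 6,
$$\mathbb P[z\in Z]\le4N^{4\ell}/q+\ell2^{-\lambda}\le N^{-k-1}.\tag{8}$$
By Lemma 4, $h_T(z)=\mathrm{lab}(s(z)u_0)$ for $z\notin Z$, and the same formula holds for $h_{T^t}(z)$ when $z\notin Z\cup\{t\}$. If $t\notin Z$, then $h_{T^t}(t)=\mathrm{lab}(s(t)u_k)\ne h_T(t)$. This proves (a). For $z\neq z'$, Lemma 6 shows that $(s(z)u_0,s(z')u_0)$ is within $o(1)$ of uniform on $\mathbb Z_q^2$. Together with (8), this proves (b).

*Property (c).* Define the bounded function
$$\omega(y,y')=\frac{\mathbf 1[\mathrm{lab}(y)\ne\mathrm{lab}(y')]}{\eta_{\mathrm{lab}(y)}}.$$
Let $\mathbb E_t$ denote expectation over a random secret and an unconditioned encoding of $t$. Relative to this law, the law that produces $T^t$ has a density bounded by $1/\min\{\eta_0,\eta_1\}$.

When $s(t)u_k$ and $s(t)u_0$ are both safe, this density equals $\omega(s(t)u_k,s(t)u_0)$. By Lemma 4, it then also equals $\omega(aD(t),a'D(t))$. The estimate (8) applies to both residues, so under the unconditioned law they are both safe with probability $1-o(1)$. Regarding $\mathcal C$ as a function of $(a,D)$, we obtain
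$$\mathbb P[\mathcal C(T^t)=1]=\mathbb E_t\big[\mathcal C(a,D)\,\omega(aD(t),a'D(t))\big]+o(1).$$

The expectation is a linear combination, with bounded coefficients, of the acceptance probabilities of two polynomial-size circuits on $(a,a',D)$. By Lemma 5, replacing $\mathbb E_t$ by the ideal expectation changes it by $o(1)$.

In the ideal distribution, $D(t)\not\equiv0$ except with probability at most $\ell N^{-3}$. To see this, multiply from the right and note that an ideal matrix annihilates a fixed nonzero vector with probability at most $N^{-3}$. Given $(a,D)$ with $D(t)\not\equiv0$, the residue $a'D(t)$ is uniform. The conditional mean of $\omega(aD(t),a'D(t))$ is then at most
$$\max\Big\{\frac{1-\eta}{\eta},\frac{\eta}{1-\eta}\Big\}+o(1)=\frac{1-\eta}{\eta}+o(1).$$
Consequently,
$$\mathbb P[\mathcal C(T^t)=1]\le\frac{1-\eta}{\eta}\,\mathbb E_{\rm ideal}[\mathcal C(a,D)]+o(1).$$
By Lemma 5 for $\bot$, the last expectation is $\mathbb P[\mathcal C(T)=1]+o(1)$. This proves (c). ∎

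### B. Proofs of the main results

The defender rests on a covering lemma.

**Lemma 7.** *For every $f\in\mathcal N_{W,L,U}$, the set $\mathcal X$ is covered by at most $J=CW^{dL}U^{2d}$ closed $d$-simplices $\Delta$ such that $f$ is constant on each $\Delta\cap\mathcal X$. Here $C$ depends only on $d$ and $L$.*

**Proof.** Start from one simplex containing the cube, and refine it layer by layer. Suppose that the $w$ pre-activations of a layer agree with affine functions on $\Delta\cap\mathcal X$. For each one, choose a hyperplane that strictly separates the points of $\Delta\cap\mathcal X$ where it is positive from the others. Omit the hyperplane if either set is empty. Since $\mathcal X$ is finite, these hyperplanes exist and may be perturbed. We can thus put them in general position together with the $d+1$ facet hyperplanes of $\Delta$.

The arrangement has at most $\binom{w+d+1}{d}$ vertices. Each vertex belongs to $2^d$ cells, and to $d!$ complete flags of faces in each bounded cell containing it. Barycentric subdivision of the cells inside $\Delta$ therefore gives at most $2^dd!\binom{w+d+1}{d}=O(w^d)$ simplices.

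In each new simplex, all points of $\mathcal X$ have the same activation pattern. The next pre-activations are thus affine on these points. Apply this step to the $L+2$ hidden layers, and once more with $w=1$ to the output. ∎

**Proof of Theorem 1.** Put $n=\lfloor1/(10\varepsilon)\rfloor$. We first describe a learner that uses $n$ labeled samples. Halfspaces induce at most $(n+1)^{d+1}$ subsets of the sample. These subsets, with a halfspace representing each, can be listed in polynomial time by adding the points one at a time and solving linear programs.

Consider the intersections of $d+1$ listed halfspaces that contain no negative sample. The learner repeatedly selects the one that covers the most uncovered positive samples, and returns the union of the selected sets. This takes at most $n$ rounds, because any sample point can be isolated by a small simplex.

Suppose that the labels come from $f\in\mathcal N_{W,L,U}$. By Lemma 7, each round covers at least a $1/J$ fraction of the remaining positive samples. The output is therefore consistent with the sample and uses at most $J'=\lceil J\ln n\rceil+1$ intersections. Such unions induce at most $\Gamma=(2n+1)^{(d+1)^2J'}$ labelings of any $2n$ points.

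By [13], for $\delta\ge8/n$, the probability that some consistent union has error greater than $\delta$ is at most $2\Gamma2^{-\delta n/2}$. Take $\delta=(2/n)\log_2(2n\Gamma)$. If $e_f(x)$ denotes the probability that the learner mislabels $x$, we get
$$\mathbb E_{x\sim\rho}\,e_f(x)\le\delta+1/n=O\big(J\varepsilon\log^2(1/\varepsilon)\big).\tag{9}$$

On input $(f',x')$, the defender runs the learner $\lceil13\ln(1/\varepsilon)\rceil$ times on independent samples labeled by $f'$. It flags $x'$ if at least half of the predictions at $x'$ differ from $f'(x')$.

Suppose that $e_f(x')\le1/5$ and that $f'$ is either $f$ or an $\varepsilon$-valid $f^*$. In each run, all sample labels agree with $f$ except with probability $n\varepsilon\le1/10$. Each run thus predicts $f(x')$ with probability at least $7/10$. By Hoeffding's inequality, a strict majority predicts $f(x')$ except with probability $\varepsilon$, and then the decision is correct.

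In both branches of the game, $x'$ has law $\rho$ and is independent of $f$. By Markov's inequality, the probability that $e_f(x')>1/5$ is at most five times the bound in (9). ∎

**Proof of Theorem 2.** Let $N$ be the power of two with $W/(16d)<N\le W/(8d)$, and apply Theorem 4 with $k=dL$. For $1\le i\le d$ and $1\le j\le L$, define
$$r_{i,0}=x^{(i)},\qquad z_{i,j}=\lfloor Nr_{i,j-1}\rfloor,\qquad r_{i,j}=Nr_{i,j-1}-z_{i,j}.$$
Thus $z(x)=(z_{i,j})\in[N]^k$ lists the first $L$ digits in base $N$ of each coordinate. Each set $\{x:z(x)=t\}$ is the part of $\mathcal X$ in a dyadic cube of side $N^{-L}$, and has probability at most $BN^{-k}$.

Given tables $T$, we build a net $F_T$. All remainders $r_{i,j}$ lie in $[0,1)\cap2^{-b}\mathbb Z$. Hence, for $1\le v<N$,
$$\mathbf 1[z_{i,j}\ge v]=\sigma\big(2^b(Nr_{i,j-1}-v)+1\big)-\sigma\big(2^b(Nr_{i,j-1}-v)\big).$$
Layer $j$ contains these $2d(N-1)$ neurons. It also carries forward the $d$ remainders $r_{i,j-1}$ and the table bits obtained in earlier layers. All carried values are nonnegative, so $\sigma$ preserves them.

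Every function of $z_{i,j}$ is an affine combination of the indicators above. In particular, $r_{i,j}$ and the bits of $T_{i,j}(z_{i,j})$ are affine functions of layer $j$. This uses at most $2dN+kM\le3dN\le W/2$ neurons per layer. Place the hidden layers of $g$ alongside them.

Let $Q$ be the product of $2^b$ and all the denominators in $g$. It has polynomially many bits, and $\tau=Q\tilde g(x)$ is an integer for every $x\in\mathcal X$. Both $\tau$ and the table bits are affine functions of layer $L$. Feeding them to the head (4) gives $F_T\in\mathcal N_{W,L,U}$ with
$$F_T(x)=g(x)\oplus h_T(z(x)),\qquad x\in\mathcal X.\tag{10}$$
The map from $T$ to the weights of $F_T$ is deterministic and takes polynomial time. The attack is
$$f=F_T,\qquad f^*=F_{T^t},\qquad t=z(x^*).$$

For (i), two independent inputs have the same digits with probability at most $BN^{-k}=o(1)$. By (10) and Theorem 4(b), the random variable $\rho\{f\ne g\}$ has mean $\eta+o(1)$ and second moment $\eta^2+o(1)$. Chebyshev's inequality gives the claim.

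For (ii), Theorem 4(a) and Markov's inequality give $\rho\{x:z(x)\in Z\}\le N^{-k}$ with probability at least $1-1/N$. Since $x^*$ is independent of $Z$, we also have $t\notin Z$ with probability $1-o(1)$. On these events, $f^*(x^*)\ne f(x^*)$ and
$$\rho\{f^*\ne f\}\le(B+1)N^{-k}\le(B+1)(16d/W)^{dL}.$$

For (iii), fix an input $x$ together with the samples and coins of the defender. The map $T\mapsto\mathcal A(F_T,x)$ is then computed by a circuit of polynomial size. Apply Theorem 4(c) with $t=z(x)$. The error term is uniform, so averaging over $x\sim\rho$, the samples and the coins gives (1). ∎

**Proof of Theorem 3.** Choose a prime $N\in[\sqrt d,2\sqrt d]$, and apply Theorem 4 with $k=\lceil2\theta\rceil+1$ and $\gamma=1$. Then $N^{-k}=o(d^{-\theta})$. Before the trigger is drawn, the attack draws independent uniform vectors $w_1,\dots,w_k\in[N]^d$ and puts
$$z_i(x)=w_i\cdot x\bmod N.$$
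For distinct $x,x'\in\{0,1\}^d$, we have $\mathbb P[z(x)=z(x')]=N^{-k}$.

Every function of the integer $w_i\cdot x\in[0,dN]$ is an affine combination of the neurons $\sigma(w_i\cdot x-v)$, $v\in[dN]$. Thus $kdN\le W/2$ neurons in the first layer give all the table bits, and any further body layers carry them forward. Add $g$ and the head as in the preceding proof. The head has width at most $N\le d$. We obtain $F_T\in\mathcal N_{W,L,d}$ satisfying (10), and we use the same attack.

By (3), two independent inputs coincide with probability $o(1)$. They therefore have the same digits with probability $o(1)$, and (i) follows as before. Property (iii) also follows as before, after conditioning on $w_1,\dots,w_k$.

Finally, with probability $1-o(1)$ we have $z(x^*)\notin Z$, and hence $f^*(x^*)\neq f(x^*)$. Apart from $x^*$, the two nets can differ only on
$$\{x\ne x^*:z(x)=z(x^*)\}\cup\{x:z(x)\in Z\}.$$
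This set has expected probability at most $2N^{-k}=o(d^{-\theta})$. By Markov's inequality and (3), both this set and $\{x^*\}$ have mass at most $d^{-\theta}$ with probability $1-o(1)$. ∎

**Proof of Corollary 2.** Suppose that the class is efficiently defendable with a polynomial $p$. Choose $\theta$ so that $2d^{-\theta}<1/p(d,4)$ for large $d$. Apply Theorem 3 with $L=1$, $W=d^2$, $g=0$ and $\eta=1/2$. Condition (3) holds because the largest atom is $d^{-\omega(1)}$.

The weights in the construction are integers of $O(\log d)$ bits, since the coefficients in the table lookups are first or second differences of binary sequences. So both nets belong to the stated class for large $d$. Inequality (2) gives error at least $1/2-o(1)$, whereas the assumed defender has error at most $1/4$. ∎
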